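# The Price of Selecting Binary Features for Causal Fairness Audits: A Tight Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Bareinboim explain a violation of equalized odds through counterfactual direct, indirect and spurious error rates. To keep these rates identifiable, their learning procedure selects one set of features and discards the others. We determine the exponent of the resulting worst-case loss when the protected attribute, the outcome and the $n$ features are binary. We construct causal diagrams of size polynomial in $n$ in which a deterministic classifier has identifiable error rates, all equal to zero, and accuracy arbitrarily close to one. Yet every feature set with an identifiable counterfactual law beats a coin flip by only $O(n^{1/4}2^{-n/2})$. In a second family, even choosing features separately for each individual gives only $O(n^{7/4}2^{-n/2})$. Both bounds survive access to all experimental distributions. Conversely, in every diagram, selecting the best identifiable set retains a $2^{-n/2}$ fraction of the advantage of any classifier whose rates are identifiable from positive observational data. The exponent $1/2$ is therefore exact.

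## 1 Introduction

A classifier used in lending or criminal justice should be accurate, and an auditor should be able to tell why its errors differ across groups. Zhang and Bareinboim [19] formalize the second demand. They split the disparity in error rates (ERs) into direct, indirect and spurious counterfactual components. These components need not be identifiable, so their procedure *Causal-SFFS* first searches for a feature set that passes an adjustment test. A fair classifier is then trained on that set. They observe that excluding features may hurt prediction, but do not bound the loss.

One might expect a stronger identification test to remove any avoidable loss. To see that it cannot, consider Fig. 1. Here $X$ is the protected attribute and $Y$ is the outcome. The feature $Z_1$ indicates which of two measurements, $Z_2$ or $Z_3$, is informative for a given individual.

```
      +---------- X ----------+
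      v                       v
      W <--> H2 <---> H3 <--> Y
              |        |
              v        v
      Z1      Z2       Z3
```
*Figure 1: Each $Z_i$ also has parents $W$ and $Y$, and the $Z_i$ share an unobserved cause.*

Auditing $Z_2$ calls for adjusting for $H_2$, and auditing $Z_3$ calls for adjusting for $H_3$. Adjusting for both opens the path between $W$ and $Y$. In fact, the joint counterfactual law of $Z_2,Z_3$ is not identifiable, so feature selection must drop one of them. However, the rule "read $Z_1$, then report the indicated measurement" is the sum of a function of $(Z_1,Z_2)$ and a function of $(Z_1,Z_3)$. Its counterfactual ERs are identifiable by linearity. In a model given below, it has accuracy 95%, while the best selected set reaches 72.5%.

Other work strengthens identification in several directions. General algorithms decide the identifiability of counterfactual distributions [13, 4]. Context-specific knowledge can identify further effects [16], sometimes only for particular states [3]. Unidentifiable fairness measures can be bounded [18]. The closest work in spirit is that of Koch and Imai [6], who show under unconfoundedness that a counterfactual risk is identifiable exactly when the loss is additive. To our knowledge, the accuracy lost by identifying a feature set, instead of the classifier itself, has not been quantified.

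This paper quantifies it for binary features. Specifically, (1) we construct instances in which fixed selection, and even individual-specific selection, loses a factor $2^{n/2}/\mathrm{poly}(n)$ in advantage (Thm. 1, Cor. 1), and show that an exponential loss occurs in diagrams with linearly many variables (Thm. 2); (2) we prove that the loss never exceeds $2^{n/2}$, and find all ways in which the exponent can split between the two kinds of selection (Thms. 3–4); (3) we extend the weighting estimator of [19] to individual-specific selection (Thm. 5).

## 2 Preliminaries and Notations

We use structural causal models (SCMs) [8] over a finite set $\mathbf V$ of variables. Each has a finite domain with at least two values. An SCM is *compatible* with an acyclic diagram $G$ if its exogenous variables are independent, each mechanism reads no endogenous variables other than its parents, and variables sharing an exogenous input are joined by a bidirected edge. It is *positive* if $P(\mathbf v)>0$ for all $\mathbf v$. A quantity is *identifiable* if it agrees on any two positive compatible SCMs with the same $P(\mathbf v)$. A *district* is a connected component under bidirected edges. We write $G[D]$ for the subgraph induced by $D$.

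Throughout, $X$, $Y$ and the $n$ candidate features $\mathbf Z\subseteq\mathbf V\setminus\{Y\}$ take values $\pm1$. The features may include $X$. The auditor observes all of $\mathbf V$. A classifier is a function $h:\{\pm1\}^{\mathbf Z}\to[-1,1]$, which predicts $\hat y$ with probability $(1+\hat yh)/2$. Its *advantage* is $E[Yh]$, so its accuracy is $(1+E[Yh])/2$.

We write $\chi_S(z)=\prod_{i\in S}z_i$ and $h=\sum_S\hat h(S)\chi_S$. Parseval's identity gives $\sum_S\hat h(S)^2\le1$ [7]. This expansion does not depend on the data distribution.

For a function $g$ of $\mathbf Z\setminus X$, let
$$\theta^y_{x'|x}(g)=E\big[g\big((\mathbf Z\setminus X)_{x',y}\big)\mid X=x,Y=y\big],$$
where the subscript $x',y$ denotes the potential response to $do(x',y)$. Let $h_x$ be $h$ with its input $X$, if any, fixed to $x$. In this notation, the counterfactual ERs of [19, Defs. 1–3] are
$$
\begin{aligned}
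ER^d_{x_0,x_1}(\hat y|x,y)&=\tfrac{\hat y}{2}\,\theta^y_{x_0|x}(h_{x_1}-h_{x_0}),\\
ER^i_{x_0,x_1}(\hat y|x,y)&=\tfrac{\hat y}{2}\big(\theta^y_{x_1|x}(h_{x_0})-\theta^y_{x_0|x}(h_{x_0})\big),\\
ER^s_{x_0,x_1}(\hat y|y)&=\tfrac{\hat y}{2}\big(\theta^y_{x_0|x_1}(h_{x_0})-\theta^y_{x_0|x_0}(h_{x_0})\big).
\end{aligned}\tag{1}
$$

The *explanation criterion* [19, Defs. 4–5] is a graphical adjustment test for a feature set $S$ and covariates $\mathbf C$. By [14], it implies
$$(S\setminus X)_{x,y}\perp\!\!\!\perp (X,Y)\mid\mathbf C\quad\text{for all }x,y.\tag{2}$$
Eq. 2 identifies the ERs of every classifier that reads only $S$ [19, Lem. 6].

## 3 The Accuracy Lost by Feature Selection

The example of Fig. 1 suggests three levels of freedom for a learner. All proofs are in Appendix A.

**Definition 1 (Auditability).** A classifier is *auditable* if all the quantities in Eq. 1 are identifiable. A set $S\subseteq\mathbf Z$ is *admissible* if every classifier reading only $S$ is auditable. The family of admissible sets is denoted by $\Delta$.

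**Definition 2 (Optimal Advantages).** An *instance* consists of a diagram, a set of candidate features and a positive compatible SCM. We define:

- $\mathrm{OPT}_{\rm set}$, the largest advantage of a classifier reading one admissible set;
- $\mathrm{OPT}_{\rm tree}$, the largest advantage of a decision tree, with leaf values in $[-1,1]$, in which each root-to-leaf path reads an admissible set;
- $\mathrm{OPT}_{\rm all}$, the largest advantage of an auditable classifier.

A tree is a sum over its leaves, so $\mathrm{OPT}_{\rm set}\le\mathrm{OPT}_{\rm tree}\le\mathrm{OPT}_{\rm all}$. The first quantity bounds the advantage of *Causal-SFFS*, even if its search is made exhaustive and its test is made complete. Choosing the set or the tree at random does not help, because advantage is linear.

**Theorem 1 (Exact Separations).** *There are numbers $\gamma_0=1$ and $\gamma_k\in[2^{-k},\,6k^{7/4}2^{-k}]$ for $k\ge1$ with the following property. Let $0<\rho<1$, and let $m,r,k\ge0$ be integers with $2^m\le\binom{2r}{r}$ and $r+k\ge1$. For every $n\ge m+2r+2k$, there is an instance with $n$ features, $O(n^{5.3})$ binary variables and a uniform outcome $Y$ such that*
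$$\mathrm{OPT}_{\rm all}=\rho,\qquad \mathrm{OPT}_{\rm tree}=\rho\gamma_k,\qquad \mathrm{OPT}_{\rm set}=\rho\gamma_k2^{-m}.$$
*Moreover:*

1. *$\mathrm{OPT}_{\rm all}$ is attained by a deterministic Bayes-optimal classifier whose counterfactual ERs all vanish.*
2. *Every admissible set satisfies the explanation criterion.*
3. *If $S$ is inadmissible, then for every $s$, the probability $P(S_{X=-1,Y=1}=s\mid X=1,Y=1)$ is undetermined even by all observational and interventional distributions of this instance.*
4. *The three optima are unchanged if every variable other than $Y$ is made a candidate feature.*

Property 1 means that the optimal classifier meets the fairness constraints of [19, Alg. 3] at every tolerance. Property 2 shows that the loss is not caused by a weak identification test. Property 3 shows that it is not removed by experiments, by exploiting the particular observed distribution, or by identifying one leaf event at a time.

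**Corollary 1.** *For every $n\ge8$ and $0<\rho<1$, there are two instances as in Thm. 1, satisfying respectively*
$$\mathrm{OPT}_{\rm tree}=\rho,\qquad \mathrm{OPT}_{\rm set}\le 6n^{1/4}2^{-n/2}\rho,$$
$$\mathrm{OPT}_{\rm all}=\rho,\qquad \mathrm{OPT}_{\rm tree}\le 3n^{7/4}2^{-n/2}\rho.$$

These diagrams contain many covariates. The loss can also be exponential in the total number of variables.

**Theorem 2.** *For every $m\ge1$ and $0<\rho<1$, there is an instance with $5m+3$ binary variables, all but $Y$ being candidate features, in which $\mathrm{OPT}_{\rm tree}=\rho$ and $\mathrm{OPT}_{\rm set}=\rho2^{-m}$.*

The example of Fig. 1 is the case $m=1$, $\rho=0.9$.

**Connections with Other Constructions.** Our diagrams encode monotone formulas as series-parallel networks, an idea due to Shannon [9]. The obstruction they create is a recanting district [11]. The function separating sets from trees is a Maiorana–McFarland resilient function [2]. The function separating trees from general classifiers comes from a randomized form of the Belinskii–Klyshko recursion for Bell polynomials [1]. Bounded polynomials are known to admit more Fourier mass than decision trees [5, 10]. Here we need a Boolean-valued, homogeneous example at the extreme exponent, which Lem. 3 supplies.

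## 4 The Limit of Any Improvement

We next show that no identification method improves the exponent in Cor. 1.

**Theorem 3 (Universal Ceiling).** *In every instance with binary $X$, $Y$ and $n$ binary features,*
$$\mathrm{OPT}_{\rm all}\le\sqrt{|\Delta|}\;\mathrm{OPT}_{\rm set}\le2^{n/2}\,\mathrm{OPT}_{\rm set}.$$
*For every $\epsilon\in(0,1]$, some classifier on one admissible set has advantage at least $\epsilon2^{-n/2}\,\mathrm{OPT}_{\rm all}$ and all counterfactual ERs at most $\epsilon$ in absolute value.*

The main step is to show that an auditable classifier has Fourier coefficients only on admissible sets. This auxiliary fact plays the role of the additivity theorem of [6]. It also yields cases in which selection costs nothing.

**Corollary 2.** *With binary $X$, $Y$ and features, $\mathrm{OPT}_{\rm all}=\mathrm{OPT}_{\rm set}$ if $G$ has no bidirected edges, or if $G$ is the COMPAS diagram of [19, Fig. 1].*

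Together, Thms. 1 and 3 determine all possible exponents. Call $(\alpha,\beta)$ *attainable* if some sequence of instances with $n\to\infty$ and $\mathrm{OPT}_{\rm set}>0$ satisfies
$$\frac{\mathrm{OPT}_{\rm tree}}{\mathrm{OPT}_{\rm set}}=2^{\alpha n+o(n)},\qquad\frac{\mathrm{OPT}_{\rm all}}{\mathrm{OPT}_{\rm tree}}=2^{\beta n+o(n)}.$$

**Theorem 4 (The Price of Selection).** *With binary $X$, $Y$ and features, $(\alpha,\beta)$ is attainable if and only if $\alpha\ge0$, $\beta\ge0$ and $\alpha+\beta\le\frac12$.*

## 5 Estimating Error Rates under Individual-Specific Selection

A tree may use exponentially many adjustment sets. Estimating its leaves separately could accumulate exponentially many errors. This can be avoided, because each individual reaches only one leaf.

**Theorem 5.** *Let $g$ be a decision tree on $\mathbf Z\setminus X$ with values in $[-1,1]$. Suppose that the features read on the way to each leaf $\ell$ satisfy Eq. 2 with covariates $\mathbf C_\ell$. Let $L$ be the leaf reached by the observed features, and put*
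$$\omega_\ell=\frac{I_{\{X=x',Y=y\}}\,P(x,y\mid\mathbf C_\ell)}{P(x',y\mid\mathbf C_\ell)\,P(x,y)}.$$
*Then $\theta^y_{x'|x}(g)=E[g\,\omega_L]$. If the weights are known and bounded by $\Lambda$, the mean of $g\,\omega_L$ over $\lceil2\Lambda^2\epsilon^{-2}\ln(2/\delta)\rceil$ independent samples has error at most $\epsilon$ with probability at least $1-\delta$.*

This is the estimator of [19, Lem. 7] with an adjustment set that depends on the individual. It applies to the optimal tree in the first instance of Cor. 1, with $\Lambda=4$. We do not bound the cost of learning unknown weights.

## 6 Conclusions

For binary variables of interest, selecting features to secure a causal explanation of equalized odds loses a factor $2^{n/2}$ in advantage in the worst case, up to polynomial factors. Stronger tests for feature sets cannot repair this. A learner avoids the loss by imposing identifiability on the terms of its classifier.

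Our examples are worst-case constructions, and we make no claim about typical datasets or about efficiently learning their optimal classifiers. A factor $O(n^{1/4})$ remains between our bounds for fixed selection. We also leave open the exact exponent for larger alphabets, and the exact exponent in terms of $|\mathbf V|$.

## A Proofs

### A.1 Proofs of Theorems 1–2

We first turn a monotone formula into a diagram. Let $\varphi$ be an AND/OR formula whose leaves are labelled by indices in $\{1,\dots,n\}$. We identify a feature set with its indicator vector.

Define a bidirected network, with *entries* and *exits*, recursively:

- A leaf gives one node carrying its label. This node is both an entry and an exit.
- An OR gives the disjoint union of the two networks, keeping all entries and exits.
- An AND joins every exit of the first network to every entry of the second. It keeps the entries of the first and the exits of the second.

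The diagram $G_\varphi$ consists of this network, nodes $X,Y,W$, and features $Z_1,\dots,Z_n$. Add $X\to W$ and $X\to Y$. Join $W$ to every entry, and $Y$ to every exit, by bidirected edges. The parents of $Z_i$ are $W$, $Y$ and the network nodes labelled $i$. Finally, join all pairs of features by bidirected edges.

**Lemma 1.** *There is a bidirected path from $W$ to $Y$ whose interior labels all lie in $S$ if and only if $\varphi(S)=1$. If $\varphi(S)=0$, then $S$ satisfies the explanation criterion, with $\mathbf C$ the set of network nodes labelled in $S$.*

*Proof.* We prove the first claim for entry-to-exit paths by induction. Leaves and ORs are immediate. For an AND, paths through the two networks concatenate. Conversely, a path first leaves the first network at an exit, and last enters the second at an entry. It therefore contains an entry-to-exit path in each.

For the second claim, all features descend from $X$, and no node of $\mathbf C$ descends from $X$ or $Y$. For nonempty $S$, the criterion [19, Def. 5] then asks that $\mathbf C$ d-separate $\{X,Y\}$ from $S$ once $X\to W$ and the edges from $Y$ into $S$ are removed.

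Take an open path with only its first node in $\{X,Y\}$. It has no interior feature, since such a node would be a collider with no descendant in $\mathbf C$. Its last edge cannot come from a network node, since that node would be a non-collider in $\mathbf C$. So the path has the form $Y\leftrightarrow\cdots\leftrightarrow W\to Z_i$. All its network nodes are colliders and must lie in $\mathbf C$. This forces $\varphi(S)=1$. ∎

**Lemma 2.** *Let $f:\{\pm1\}^n\to\{\pm1\}$ have mean zero, and let $0<\rho<1$. There is a positive binary SCM $M$ compatible with $G_\varphi$, with $Y$ uniform, such that:*

*(i) for every function $h$ of $\mathbf V\setminus\{Y\}$, $E[Yh]=\rho\,E_{\rm unif}[fh]$;*

*(ii) every classifier on $Z_1,\dots,Z_n$ has zero counterfactual ERs in $M$;*

*(iii) for every minimal set $T$ with $\varphi(T)=1$, some compatible $M_T$ has the same observational and interventional distributions as $M$, while $\theta^{1}_{-1|1}(g)$ differs between the two models by $c\,\hat g(T)$ for all $g$, with a constant $c>0$.*

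*Consequently, $S$ is admissible if and only if $\varphi(S)=0$.*

*Proof.* For each minimal true set $T$, fix a simple path $\Pi_T$ from $W$ to $Y$ given by Lem. 1. By minimality, its label set is exactly $T$. Let $\sigma_T$ be the product of $W$ and the interior nodes of $\Pi_T$.

In $M$, let $X,Y,W$ and the network nodes be independent uniform signs. An independent exogenous variable $R$, shared by the features, chooses one of three modes and supplies its randomness.

- *Signal, with probability $\rho$.* $R$ contains a uniform point $z^{+1}$ of $f^{-1}(1)$ and a uniform point $z^{-1}$ of $f^{-1}(-1)$. Set $Z_i=z_i^{Y}$.
- *Noise, with probability $(1-\rho)/2$.* The features are independent uniform signs.
- *Probe, with probability $(1-\rho)/2$.* $R$ contains a uniformly chosen minimal true set $T$, and signs $R_1,\dots,R_n$ that are uniform subject to $\prod_{i\in T}R_i=1$. Let $Z_i$ be $R_i$ times the nodes of $\Pi_T$ labelled $i$, and also times $W$ if $i=\min T$. Thus $\mathbf Z$ is uniform subject to $\chi_T(\mathbf Z)=\sigma_T$.

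The noise mode gives positivity. In the last two modes, $Y$ is independent of all other endogenous variables. In the signal mode, $\mathbf V\setminus\{Y\}$ is uniform and $Y=f(\mathbf Z)$. This proves (i). No mechanism reads $X$, and $X$ is independent of everything else, which proves (ii).

To obtain $M_T$, put independent uniform signs $U_0,\dots,U_l$ on the successive edges of $\Pi_T$. Let the $j$-th interior node equal $U_{j-1}U_j$. Let $W=U_0$ when $X=-1$, and $Y=U_l$ when $X=1$. At the other value of $X$, each of $W,Y$ uses a private uniform sign. All other mechanisms are unchanged.

For either value of $X$, the variables $W,Y$ and the network nodes are still independent uniform signs. They have no endogenous parent other than $X$. Hence $M$ and $M_T$ agree observationally and under every intervention.

In $M_T$, however, $W_{X=-1}$, $Y_{X=1}$ and the network nodes are jointly uniform subject to one constraint: their product along $\Pi_T$ is $1$. Given $X=Y=1$, the counterfactual value of $\sigma_T$ under $do(X=-1,Y=1)$ therefore has mean $1$ in $M_T$ and mean $0$ in $M$. For $T'\ne T$, the path $\Pi_{T'}$ has a different node set, so $\sigma_{T'}$ has counterfactual mean $0$ in both models.

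In the probe mode with set $T'$, the conditional mean of $g$ is $\hat g(\emptyset)+\hat g(T')\sigma_{T'}$. The other modes are unaffected. This proves (iii), with $c$ the probability of probing $T$.

Finally, if $\varphi(S)=1$, then $S$ contains a minimal true set $T$. The indicator $g$ of any event $S=s$ has $\hat g(T)=\pm2^{-|S|}$, so $S$ is inadmissible. The converse is Lem. 1. ∎

**Lemma 3.** *For each $k\ge1$, there is a function $\psi_k:\{\pm1\}^{2k}\to\{\pm1\}$ whose nonzero Fourier coefficients all have degree $k$, and whose largest absolute coefficient $\gamma_k$ lies in $[2^{-k},\,6k^{7/4}2^{-k}]$. Every decision tree $h$ of depth at most $k$ with values in $[-1,1]$ satisfies $|E_{\rm unif}[\psi_kh]|\le\gamma_k$.*

*Proof.* Let $\Psi_0$ be a uniform random sign. To define $\Psi_j$ on $2j$ variables, choose two distinct coordinates $p,q$ uniformly and set
$$\Psi_j=\frac{z_p+z_q}{2}\,\Psi'+\frac{z_p-z_q}{2}\,\Psi''.$$
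Here $\Psi',\Psi''$ are independent copies of $\Psi_{j-1}$ on the remaining coordinates. Exactly one prefactor is nonzero at each point. By induction, $\Psi_j$ is $\pm1$-valued and homogeneous of degree $j$.

For a fixed set $S$ of size $j$, let $\xi_j=2^j\hat\Psi_j(S)$. Its law is symmetric and does not depend on $S$. With probability $j/(2j-1)$, the set $S$ contains exactly one of $p,q$. In that case, $\xi_j$ is distributed as the sum of two independent copies of $\xi_{j-1}$. Otherwise $\xi_j=0$. Hence $u_j=E[e^{\lambda\xi_j}]-1\ge0$ satisfies
$$u_j=\frac{2j}{2j-1}\,u_{j-1}\Big(1+\frac{u_{j-1}}2\Big).$$

Take $\lambda=\frac12k^{-3/4}$, so that $u_0=\cosh\lambda-1\le\frac14k^{-3/2}$. Recall that $\prod_{i\le j}\frac{2i}{2i-1}=4^j/\binom{2j}{j}\le2\sqrt j$. If $1\le j\le k$ and $u_i\le1/k$ for all $i<j$, then
$$u_j\le\tfrac14k^{-3/2}\cdot2\sqrt k\cdot e^{1/2}<1/k.$$
Thus $u_k\le1$, and Markov's inequality gives $P(|\xi_k|\ge3k/\lambda)\le4e^{-3k}$. There are at most $4^k$ sets $S$, and $4^k\cdot4e^{-3k}<1$. Some realization $\psi_k$ therefore has $\gamma_k\le6k^{7/4}2^{-k}$. Parseval's identity gives $\gamma_k\ge2^{-k}$.

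By homogeneity, a leaf of depth less than $k$ contributes nothing to $E_{\rm unif}[\psi_kh]$. A leaf fixing a set $S$ of size $k$ contributes at most $2^{-k}|\hat\psi_k(S)|$ in absolute value. There are at most $2^k$ such leaves. ∎

*Proof of Theorem 1.* Split the features into blocks $a,b,c$ of sizes $m,2r,2k$, leaving any others unused. Assign distinct $r$-subsets $T_a$ of the second block to the $2^m$ values of $a$. With $\psi_0=1$, put
$$f(a,b,c)=\chi_{T_a}(b)\,\psi_k(c).$$
This function has mean zero because $r+k\ge1$.

Let $\varphi(S)=1$ when $S$ contains more than $r$ features of $b$, or more than $k$ features of $c$. Valiant [17] proved that majority on $N$ inputs has a monotone formula of size $O(N^{5.3})$. Strict majority on an even number of inputs follows by fixing one input of an odd majority. So $G_\varphi$ can be built with $O(n^{5.3})$ nodes. Take the model of Lem. 2.

The function $f$ is a linear combination of the terms $I_{\{a=a'\}}\chi_{T_{a'}}(b)\chi_S(c)$ with $|S|=k$. Each term reads an admissible set, so $f$ is auditable. By Lem. 2(i), its advantage is $\rho$ and no classifier does better.

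A maximal admissible set consists of the block $a$, the unused features, an $r$-subset $T$ of $b$ and a $k$-subset $S$ of $c$. We have
$$E_{\rm unif}[f\mid a,b_T,c_S]=I_{\{T_a=T\}}\,\chi_T(b)\,\hat\psi_k(S)\,\chi_S(c).$$
The best advantage on this set is $\rho$ times the mean absolute value of this expression. Maximizing over $T,S$ gives $\mathrm{OPT}_{\rm set}=\rho2^{-m}\gamma_k$.

Now take a tree with admissible paths. Fixing all features outside $c$ leaves a tree of depth at most $k$. Its advantage is thus at most $\rho\gamma_k$ by Lem. 3. The tree computing $\pm\chi_{T_a}(b)\chi_S(c)$ attains this value for a suitable $S$ and sign.

Properties 1–3 follow from Lems. 1–2. For Property 4, note that in Lem. 2(i) the extra variables are independent of the features. We may fix them at their best values without lowering the advantage. Subsets of admissible sets are admissible, so the same upper bounds apply. ∎

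*Proof of Corollary 1.* For the first instance, take $k=0$, $r=\lceil(n+1+\frac12\log_2n)/4\rceil$ and $m=n-2r$. Then $\binom{2r}r\ge4^r/(2\sqrt n)\ge2^m$, and
$$m\ge\tfrac n2-\tfrac14\log_2n-\tfrac52\ge0.$$
For the second instance, take $m=r=0$ and $k=\lfloor n/2\rfloor$. ∎

*Proof of Theorem 2.* Use features $a_j,b_j,c_j$ for $j\le m$, and let $\varphi=\bigvee_j(b_j\wedge c_j)$. Then $G_\varphi$ has $5m+3$ nodes. Apply Lem. 2 to
$$f=\prod_{j=1}^m\Big(\frac{1+a_j}2\,b_j+\frac{1-a_j}2\,c_j\Big).$$
A tree with admissible paths computes $f$. A maximal admissible set contains every $a_j$ and one member of each pair $b_j,c_j$. Given this set, the conditional mean of $f$ is $\pm1$ if every $a_j$ points to the included member, and $0$ otherwise. The former event has probability $2^{-m}$. The remaining variables are handled as in Property 4. ∎

### A.2 Proofs of Theorems 3–4

Let $\mathcal I$ be the vector space of functions $g$ of $\mathbf Z\setminus X$ for which every $\theta^y_{x'|x}(g)$ is identifiable. The quantity $\theta^y_{x|x}(g)$ is observational. Eq. 1 therefore shows that $h$ is auditable if and only if $h_{1},h_{-1}\in\mathcal I$. For the forward direction, use $ER^s$ and $ER^i$ with $x=x_0$, for both orders of $x_0,x_1$.

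**Lemma 4.** *If $g\in\mathcal I$ and $\hat g(S)\ne0$, then $\chi_S\in\mathcal I$.*

*Proof.* Swapping the two labels of a feature preserves compatibility, positivity and observational equivalence. Thus $z\mapsto g(\eta z)$ lies in $\mathcal I$ for every sign vector $\eta$, where the product is coordinatewise. Averaging $\chi_S(\eta)g(\eta z)$ over $\eta$ gives $\hat g(S)\chi_S(z)$. ∎

It remains to show that $\chi_S\in\mathcal I$ makes all of $S$ admissible. Completeness theorems for whole distributions [13, 4] do not give this, since we have only one moment and fixed binary domains. We give a direct proof, adapting hedges and parity models [12] and recanting districts [11].

Fix $S\subseteq\mathbf Z\setminus X$, and count each node among its own ancestors. Define:

- $A$, the ancestors of $\{X,Y\}$;
- $B$, the ancestors of $S$ after deleting $X$ and $Y$;
- $D=A\cup B$, which is the set of ancestors of $S\cup\{X,Y\}$;
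- $D'$, the ancestors of $S\cup\{Y\}$ after deleting $X$.

We consider three obstructions.

- **(O1)** A child of $X$ lies in $A\cap B$.
- **(O2)** Distinct children $w\in B$ and $t\in A$ of $X$ are joined by a bidirected path in $G[D]$.
- **(O3)** There are sets $E\subset F$, each inducing a single district, with $E\subseteq D'$. The set $F$ contains $X$ and a child $w\in B$ of $X$. Every node of $F$ is an ancestor of $E$ in $G[F]$.

Suppose that (O1) is absent. Let $P^*$ be the law of $D$ when the children of $X$ in $B$ read the constant $x'$ in place of $X$. The nodes of $A$ keep their factual values. On the event $Y=y$, the nodes of $B$ take their values under $do(x',y)$. Therefore, for every function $g$ of $S$,
$$P(x,y)\,\theta^y_{x'|x}(g)=E^*\big[g(S)\,I_{\{X=x,Y=y\}}\big].\tag{3}$$

**Lemma 5.** *If none of (O1)–(O3) holds, every function of $S$ lies in $\mathcal I$.*

*Proof.* For $H\subseteq\mathbf V$, let $Q[H]$ be the law of $H$ under intervention on all other variables. We use two facts from [15], valid for positive models:

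- If $H'\subseteq H$ is closed under parents in $G[H]$, then $Q[H']$ is a marginal of $Q[H]$.
- $Q[H]$ is the product of the factors $Q[\Gamma]$ over the districts $\Gamma$ of $G[H]$, and each factor is computable from $Q[H]$.

Let $x'=-x$, and evaluate $P^*$ at $X=x$. It factors over the districts of $G[D]$, which use disjoint exogenous variables. Since (O2) is absent, the children of $X$ within a district all read the same value. Each factor is therefore an identifiable $Q[\Gamma]$ at a suitable value of $X$, with one possible exception. The district $\Gamma_X$ of $X$ may contain children of $X$ in $B$.

In that case, because $X$ is binary, its factor equals
$$Q[\Gamma_X\setminus X]\big|_{X=x'}-Q[\Gamma_X]\big|_{X=x'}.$$
The second term is identifiable. Insert the first term in Eq. 3 and sum out the nodes of $D\setminus X$ outside $D'$. What remains is a product of factors $Q[E]$ over the districts $E$ of $G[D']$, each evaluated at a single value of $X$. It suffices to identify these.

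Start with $F=\mathbf V$. Alternately replace $F$ by the ancestors of $E$ in $G[F]$, and by the district of $G[F]$ containing $E$, until $F$ stabilizes. The factor $Q[F]$ stays identifiable. If the final $F$ omits $X$, then $F\subseteq D'$, so $F=E$. Otherwise $F\subseteq\Gamma_X$. A directed path in $F$ from $X$ to $E$ then contains a child of $X$ in $\Gamma_X$, which lies in $B$. This is (O3), a contradiction. ∎

**Lemma 6.** *If one of (O1)–(O3) holds, then $\theta^{1}_{-1|1}(\chi_S)$ is not identifiable.*

*Proof.* We may assume that all variables are binary. For a larger domain, split it into two nonempty parts, draw a value uniformly within the indicated part, and let children read only the part.

**Case (O1).** Among the nodes reachable from $X$ by a directed path whose later nodes all lie in $A\cap B$, let $q$ be last in a topological order. Choose such a path from $X$ to $q$, a directed path from $q$ to $Y$, and a shortest directed path in $B$ from $q$ to $S$. The last path may be trivial. By the choice of $q$, the nodes after $q$ on the second path lie in $A\setminus B$, and those on the third lie in $B\setminus A$.

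Let $X$ be uniform. Let $q$ output $U$ when its predecessor is $1$, and $\sigma U$ otherwise. Here $U$ is a private uniform sign and $\sigma=\pm1$ is a parameter. All other path nodes copy their predecessor, and the remaining nodes equal $1$.

Given $X=Y=1$, we have $U=1$. Counterfactually, exactly one member of $S$ equals $\sigma U$, and the others are constants. So the two choices of $\sigma$ give opposite values $\pm1$ of $\theta^1_{-1|1}(\chi_S)$.

Now flip each node's output independently with a small positive probability. The two models become positive, and the two values stay distinct by continuity. The observational laws agree, because $q$ is uniform given its parents and no exogenous variable is shared.

**Setup for the other cases.** Assume that (O1) is absent. For (O2), let $K$ be the node set of a simple bidirected path from $w$ to $t$ in $G[D]$, and let $N=D$. For (O3), let $K=E$ and $N=D'$.

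Every node of $N\setminus(S\cup\{X,Y\})$ has a child in $N$; let it choose one. For an assignment $d$, let $\pi_v$ be the product of the values of the nodes that chose $v$, and put $e_v=d_v\pi_v$. Each choosing node occurs twice in the following product, so
$$\prod_{v\in N}e_v=\chi_S(d)\qquad\text{when }d_X=d_Y=1.\tag{4}$$

We specify a model by functions $\mu_v$ of the parents and shared exogenous inputs of each node. Using private noise, $v$ takes the value $d_v$ with probability $(1+d_v\mu_v)/2$. The baseline model has $\mu^0_v=\tau\pi_v$ for $v\in N\setminus K$, and $\mu_v^0=0$ otherwise, where $0<\tau<1$. Write $p_v=(1+d_v\mu^0_v)/2$. The baseline is positive, and none of its mechanisms reads $X$.

A *sign tree* on a bidirected-connected set is a spanning tree with a fresh uniform sign on each edge. Let $u_v$ be the product of the signs incident to $v$. A product of distinct $u_v$ has mean $1$ if it includes all nodes of the tree or none, and mean $0$ otherwise.

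**Case (O2).** Take a sign tree on $K$ and a small $\delta>0$. For $v\in K$, set $\mu_v=\delta u_v\pi_va_v$, where $a_w=I_{\{X=-1\}}$, $a_t=I_{\{X=1\}}$, and all other $a_v$ equal $1$. The observational law equals the baseline law, because $a_wa_t=0$. Under $P^*$, the node $w$ reads $-1$. So, at $d_X=1$, the law $P^*$ changes by
$$J(d)=(\delta/2)^{|K|}\prod_{v\in K}e_v\prod_{v\in D\setminus K}p_v.\tag{5}$$

**Case (O3).** Take a sign tree on $E$, and add $\delta u_v\pi_v$ to $\mu_v$ for $v\in E$. This changes the observational law of $D$ by $J(d)$. We will cancel this change. Since $p_X=1/2$,
$$J(d)=\frac{\delta^{|E|}}{2^{|F|}}\Big(\prod_{v\in F}d_v\Big)\,d_X\,\Phi\prod_{v\in D\setminus F}p_v,\qquad\Phi=\prod_{v\in E}\pi_v\prod_{v\in F\setminus(E\cup\{X\})}(d_v+\mu^0_v).$$

Expand $\Phi=\sum_jc_j\Phi_j$ into multilinear monomials. No $\Phi_j$ involves $X$, and each of its variables has a child in $F$. We can therefore write $d_X\Phi_j=\prod_{v\in F}b_{j,v}$, where $b_{j,v}$ is a monomial in the parents of $v$, and only $b_{j,w}$ contains $d_X$.

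For each $j$, take a fresh sign tree $u^{(j)}$ on $F$. Add $\kappa_{j,v}u^{(j)}_vb_{j,v}$ to $\mu_v$ for $v\in F$, where the constants $\kappa_{j,v}$ have equal absolute values and product $-\delta^{|E|}c_j$. For small $\delta$, all $|\mu_v|<1$.

Expand the product of the nodes' probabilities and average over the signs. A tree contributes only if all its nodes select its term. All trees contain $E$, so no two contribute together. The trees on $F$ contribute $-J(d)$ in total, and the observational law is restored. Nodes outside $D$ remain independent and uniform. Under $P^*$ at $d_X=1$, the node $w$ reads $-1$, so the trees on $F$ contribute $+J(d)$ instead. Hence $P^*$ changes by $2J(d)$.

**The change is nonzero.** In both cases, Eqs. 3–5 show that $\theta^1_{-1|1}(\chi_S)$ changes by a positive multiple of
$$\sum_{d:\,d_X=d_Y=1}\ \prod_{v\in N\setminus K}e_v(1+\tau e_v)=\sum_{d:\,d_X=d_Y=1}\ \prod_{v\in N\setminus K}(e_v+\tau).$$
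At $\tau=1$, all terms are nonnegative and the all-ones assignment gives a positive term. The sum is therefore positive for some $\tau<1$. Choose this $\tau$ first, and then choose $\delta$. ∎

*Proof of Theorem 3.* Let $h$ be auditable. Write $h=g_0+Xg_1$, where $g_0,g_1$ do not read $X$. Both lie in $\mathcal I$. If $\hat h(S)\ne0$, Lem. 4 gives $\chi_{S\setminus X}\in\mathcal I$. By Lem. 6, the set $S\setminus X$ has no obstruction. By Lem. 5, $S$ is admissible. Hence, by Cauchy–Schwarz and Parseval,
$$E[Yh]=\sum_{S\in\Delta}\hat h(S)\,E[Y\chi_S]\le\sqrt{|\Delta|}\,\max_{S\in\Delta}|E[Y\chi_S]|\le\sqrt{|\Delta|}\;\mathrm{OPT}_{\rm set}.$$
For the last claim, use $\pm\epsilon\chi_S$ with a maximizing $S$. Eq. 1 bounds its ERs by $\epsilon$. ∎

*Proof of Corollary 2.* Without bidirected edges, only (O1) can occur. It occurs for a set exactly when it occurs for one of its members, so $\Delta$ has a unique maximal set. In the COMPAS diagram, the mediator $W$ is a child of $X$ and a parent of $Y$, so every set containing it has (O1). The remaining set $\{X,Z\}$ is admissible [19, Sec. 4]. In both cases, the preceding proof shows that every auditable classifier reads only the unique maximal admissible set. ∎

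*Proof of Theorem 4.* Necessity follows from Thm. 3 and the ordering of the three optima. For sufficiency, apply Thm. 1 with $k=\lfloor\beta n\rfloor$. If $\alpha>0$, choose $m,r$ as in the first part of Cor. 1, with $\lfloor2\alpha n\rfloor$ in place of $n$. If $\alpha=0$, take $m=r=0$, and use $k=1$ if also $\beta=0$. For large $n$, we have $m+2r+2k\le n$, $m=\alpha n+O(\log n)$ and $\log_2(1/\gamma_k)=\beta n+O(\log n)$. ∎

### A.3 Proof of Theorem 5

Let $g_\ell$ equal $g$ on inputs reaching $\ell$, and zero elsewhere. It depends only on the features along that path. Eq. 2 and consistency give
$$\theta^y_{x'|x}(g_\ell)=\sum_{\mathbf c}E[g_\ell\mid x',y,\mathbf C_\ell=\mathbf c]\,P(\mathbf C_\ell=\mathbf c\mid x,y)=E[g_\ell\,\omega_\ell].$$
Summing over leaves proves the identity, because $\sum_\ell g_\ell\,\omega_\ell=g\,\omega_L$. This variable lies in $[-\Lambda,\Lambda]$, so Hoeffding's inequality gives the sample bound. ∎
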